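# When Do Neighboring Measurements Suffice for Optimal Kalman Filtering in a Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marelli, Zamani and Fu showed that, if linear subsystems interact only through their measured outputs, each node asymptotically attains the accuracy of the centralized Kalman filter from its own and its neighbors' measurements. This paper asks how far this property extends when subsystems with independent Gaussian noises also interact through their states. We construct connected state-coupled networks that have it, on every hypercube and on graphs of degree four and arbitrarily large diameter. We then prove two converses for an invertible state matrix. First, if the output matrices have full column rank, the property holds for every control protocol if and only if states are coupled only among nodes that receive the same measurements. Second, for scalar subsystems and a given protocol with adjustable gain, we characterize the graphs on which output coupling between groups of nodes is the only possibility. They are the graphs in which no two non-adjacent nodes have two common neighbors. On these graphs, every other such network has, for all gains but at most one, a node whose excess error stays bounded away from zero under any distributed estimator.

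*Keywords:* Estimation, Kalman filter, distributed systems, fundamental limits.

## 1. Introduction

Formation control and the monitoring of large plants require each subsystem to estimate its own state from nearby data. Most distributed filters recover the missing information by exchanging intermediate results, through consensus [1] or through iterations among overlapping subsystems [2]. Marelli, Zamani and Fu [3] found a class of networks in which no such exchange is needed. Their subsystems are coupled only by a control protocol that feeds back the neighbors' measurements. A local Kalman filter that treats these measurements as known inputs then converges to the centralized filter, whatever the protocol. The main objective of the present paper is to determine whether other networks share this property.

Under state coupling, the available results are mostly approximate. Optimal gains decay exponentially with distance under suitable assumptions, so truncating them costs little [4, 5]. Exact results are closer to our problem. Zhou [6] gave conditions under which a predictor with a block diagonal gain matches the steady-state Kalman filter. Arbelaiz et al. [7] found a matching condition that decentralizes the Kalman gain of spatially invariant plants. Those filters still propagate a coupled model, so nodes must share estimates. In [3], and here, nodes share only measurements. To our knowledge, neither a converse to [3] nor the state-coupled filters below have appeared before.

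We obtain four results.

1. The class of [3] can be enlarged. If identical subsystems are coupled through a symmetric matrix with two eigenvalues, two Kalman filters per node reproduce the centralized estimate. They do so exactly for suitable initial covariances, and exponentially fast otherwise (Theorem 4).
2. It cannot be enlarged, apart from merging nodes that receive the same measurements, if the property must hold for every protocol. This assumes an invertible state matrix and output matrices of full column rank (Theorem 6).
3. Our main result concerns scalar subsystems, an invertible state matrix and a given protocol with adjustable gain. Up to grouping of nodes, the class of [3] is the only possibility precisely on the graphs in which no two non-adjacent nodes have two common neighbors (Theorem 10). No symmetry or homogeneity is assumed.
4. For connected, symmetric scalar networks with identical noises and no protocol, on triangle-free graphs, the construction in the first result is the only one, except possibly at finitely many noise ratios (Theorem 11).

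The construction combines the modal decomposition of identical subsystems [8] with known matrices having two eigenvalues [9, 10, 11]. For such matrices, it is known that two non-adjacent nodes cannot have exactly one common neighbor [9]. The third result can be read as a counterpart of that fact for the Riccati equation with nonsymmetric, heterogeneous data. The matrix algebra used for the second result is of the kind used in poset-causal control [12].

Sections 2 and 3 introduce the network and its centralized filter. Section 4 gives a test for optimality and the new distributed filter. Section 5 proves the converses. Section 6 contains examples, and Section 7 concludes.

## 2. System Description

Consider an undirected graph on $N$ nodes. Let $\mathcal N_i$ be the set of neighbors of node $i$, and let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. For $k\ge0$, subsystem $i$ obeys

$$x_{k+1}^{(i)}=\sum_{j\in\bar{\mathcal N}_i}A^{(i,j)}x_k^{(j)}+\sum_{j\in\bar{\mathcal N}_i}L^{(i,j)}y_k^{(j)}+w_k^{(i)},\qquad y_k^{(i)}=C^{(i)}x_k^{(i)}+v_k^{(i)}.$$

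The noises $w_k^{(i)}\sim\mathcal N(0,Q^{(i)})$ and $v_k^{(i)}\sim\mathcal N(0,R^{(i)})$, and the initial state $x_0\sim\mathcal N(0,P)$, are all mutually independent. The aggregated model is

$$x_{k+1}=Ax_k+Ly_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

with $C,Q,R$ block diagonal. We assume that $P,Q,R>0$ and that $(A,C)$ is detectable. We call $L$ the *protocol*. The model of [3] is the case in which $A$ is block diagonal.

Let $\mathcal S$ be the set of block matrices whose $(i,j)$ block vanishes whenever $j\notin\bar{\mathcal N}_i$. Thus $A,L\in\mathcal S$. The *components* of a matrix $X$ are the connected components of the graph that joins $i$ and $j$ when $X^{(i,j)}\ne0$ or $X^{(j,i)}\neq0$. A network is *scalar* if each $x^{(i)}$ and $y^{(i)}$ is one-dimensional and each $C^{(i)}\neq0$.

One can always enlarge the class of [3] by treating several nodes as one subsystem. The next definition describes the networks obtained in this way.

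**Definition 1.** The network is *output coupled in groups* if its nodes can be partitioned into groups such that:

1. $A^{(i,j)}=0$ whenever $i$ and $j$ lie in different groups;
2. whenever $i$ and $j$ lie in the same group, $\bar{\mathcal N}_i$ contains $j$ and every $l$ with $L^{(j,l)}\neq0$.

## 3. Centralized Kalman Filter

Let $Y_k=\{y_0,\dots,y_k\}$ and $\hat x_{k|l}=\mathcal E(x_k|Y_l)$, with error covariance $\Sigma_{k|l}$. Starting from $\hat x_{0|-1}=0$ and $\Sigma_{0|-1}=P$, the filter has the following steps [13].

1. **Update:**
$$\hat x_{k|k}=M_k\hat x_{k|k-1}+K_ky_k,\qquad\Sigma_{k|k}=M_k\Sigma_{k|k-1},$$
where $K_k=\Sigma_{k|k-1}C^\top(C\Sigma_{k|k-1}C^\top+R)^{-1}$ and $M_k=I-K_kC$.
2. **Prediction:**
$$\hat x_{k+1|k}=A\hat x_{k|k}+Ly_k,\qquad\Sigma_{k+1|k}=A\Sigma_{k|k}A^\top+Q.$$

The matrices $\Sigma_{k|k},\Sigma_{k|k-1},K_k,M_k$ converge to limits $\Sigma,\Sigma_-,K,M$ that depend on neither $P$ nor $L$. Moreover, $H=MA$ has spectral radius $\rho(H)<1$ [13, Section 4.4]. With $U=C^\top R^{-1}C$, the limits satisfy

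$$\Sigma_-=A\Sigma A^\top+Q,\qquad\Sigma^{-1}=\Sigma_-^{-1}+U,\qquad M^{-1}=I+\Sigma_-U.\tag{2}$$

Taking $P=I$ shows that all these limits are block diagonal with respect to the components of $A$.

For fixed $t$, the coefficient of $y_{k-t}$ in $\hat x_{k|k}$ converges, as $k\to\infty$, to

$$G_0=K,\qquad G_t=H^tK+H^{t-1}ML\quad(t\ge1).\tag{3}$$

## 4. Distributed Kalman Filter

### 4.1. A test for optimality

An *estimator* $\check x_k^{(i)}$ is any square-integrable function of $Y_k$. Its mean square error exceeds that of the centralized filter by $\mathcal E\|\check x_k^{(i)}-\hat x_{k|k}^{(i)}\|^2$, which we call its *excess error*. As in [3], an estimator is *distributed* if it uses only the measurements of nodes in $\bar{\mathcal N}_i$. It may be nonlinear, have unlimited memory and use all model parameters.

**Definition 2.** The network is *local* if every node has a distributed estimator whose excess error tends to zero.

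**Lemma 3.** *The network is local if and only if $G_t\in\mathcal S$ for all $t\ge0$. Moreover, if $G_t^{(i,l)}\neq0$, there is $\epsilon>0$ such that, for all large $k$, every estimator at node $i$ that does not use $y_{k-t}^{(l)}$ has excess error at least $\epsilon$.*

*Proof.* The Kalman filter initialized with $\Sigma_-$ in place of $P$ produces $\sum_{t=0}^kG_ty_{k-t}$. If all $G_t\in\mathcal S$, this estimator is distributed, and its excess error tends to zero by Lemma 12.

Now let $G_t^{(i,l)}\ne0$. Let $\Omega_k$ be the conditional covariance of $y_{k-t}^{(l)}$ given all other entries of $Y_k$. Let $B_k\to G_t^{(i,l)}$ be the coefficient of $y_{k-t}^{(l)}$ in $\hat x_{k|k}^{(i)}$. An estimator that does not use this measurement has excess error at least $\operatorname{tr}(B_k\Omega_kB_k^\top)$.

Up to a constant, the log-density of $Y_k$ is

$$-\tfrac12\sum_{s=0}^k\varepsilon_s^\top\left(C\Sigma_{s|s-1}C^\top+R\right)^{-1}\varepsilon_s,\qquad\varepsilon_s=y_s-C\hat x_{s|s-1}.$$

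The measurement $y_{k-t}^{(l)}$ enters only the last $t+1$ terms, with coefficients that converge as $k\to\infty$. Hence $\Omega_k^{-1}$ is bounded. This proves the second claim, which implies the necessity in the first. ∎

By Lemma 3, a network that is output coupled in groups is local, because $K$, $M$ and $H$ are block diagonal with respect to the groups. This is the situation of [3].

### 4.2. A filter for state-coupled networks

Let $W\in\mathbb R^{N\times N}$ satisfy

$$W=W^\top,\qquad W^2=I,\qquad W_{ij}=0\ \text{ for }j\notin\bar{\mathcal N}_i,\tag{4}$$

and let $\Pi^\pm=(I\pm W)/2$. Consider identical subsystems with

$$A=I\otimes A_0+W\otimes A_1,\qquad L=I\otimes L_0+W\otimes L_1,\tag{5}$$

and $C=I\otimes C_0$, $Q=I\otimes Q_0$, $R=I\otimes R_0$. Write $A^\pm=A_0\pm A_1$ and $L^\pm=L_0\pm L_1$. Let $K_k^\pm$ be the Kalman gains of the models $(A^\pm,C_0,Q_0,R_0)$, with some initial covariances $P^\pm>0$.

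Node $i$ forms the two signals

$$y_k^{\pm(i)}=\tfrac12\Big(y_k^{(i)}\pm\sum_{j\in\bar{\mathcal N}_i}W_{ij}y_k^{(j)}\Big).$$

Starting from $\xi_{0|-1}^{\pm(i)}=0$, it runs the following steps for each sign.

1. **Update:** $\ \xi_{k|k}^{\pm(i)}=(I-K_k^\pm C_0)\,\xi_{k|k-1}^{\pm(i)}+K_k^\pm y_k^{\pm(i)}$.
2. **Prediction:** $\ \xi_{k+1|k}^{\pm(i)}=A^\pm\xi_{k|k}^{\pm(i)}+L^\pm y_k^{\pm(i)}$.

Its estimate is $\check x_k^{(i)}=\xi_{k|k}^{+(i)}+\xi_{k|k}^{-(i)}$.

**Theorem 4.** *Assume (4)–(5), and let $P'=\Pi^+\otimes P^++\Pi^-\otimes P^-$. If $P=P'$, then $\check x_k^{(i)}=\hat x_{k|k}^{(i)}$ for all $i$ and $k$. For every $P>0$ and $\varrho\in(\rho(H),1)$, the excess error is $O(\varrho^{2k})$.*

*Proof.* The matrices $\Pi^\pm$ are complementary orthogonal projections. Hence sums, products, transposes and inverses of matrices of the form $X=\Pi^+\otimes X^++\Pi^-\otimes X^-$ are computed separately for each sign. Also,

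$$(\Pi^\pm\otimes I)X=(I\otimes X^\pm)(\Pi^\pm\otimes I).$$

All of $A,L,C,Q,R,P'$ have this form. The centralized filter initialized with $P'$ therefore has gain $\Pi^+\otimes K_k^++\Pi^-\otimes K_k^-$. Multiplying its two recursions by $\Pi^\pm\otimes I$ and taking block $i$ gives the steps above. So $\check x_k$ is the output of that filter, and Lemma 12 completes the proof. ∎

**Corollary 5.** *There are local networks in which the states of every two neighbors are coupled, on every hypercube and on connected graphs of degree four and arbitrarily large diameter.*

*Proof.* Take $A_1\ne0$. It suffices to find $W$ satisfying (4) and nonzero on every edge.

For the hypercube of dimension $d$, take $W=B_d/\sqrt d$, where [9, 10]

$$B_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B_{d+1}=\begin{bmatrix}B_d&I\\I&-B_d\end{bmatrix}.$$

Induction gives $B_d^2=dI$.

For the second family [11], let $Z$ be the cyclic shift of order $m\ge4$, and take

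$$W=Z\otimes E+Z^\top\otimes E^\top,\qquad E=\tfrac12\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.$$

Since $E^2=0$ and $EE^\top+E^\top E=I$, we have $W^2=I$. The graph of $W$ has degree four and diameter $\lfloor m/2\rfloor$. ∎

In these networks $A$ has a single component. They are therefore not output coupled in groups, unless the graph is complete.

## 5. Optimality analysis

We now ask which other networks are local. Section 5.1 requires locality for every protocol. Section 5.2 fixes the protocol up to its gain. Section 5.3 treats symmetric networks.

### 5.1. Locality under every protocol

Call $i$ and $j$ *twins* if $\bar{\mathcal N}_i=\bar{\mathcal N}_j$. Every node is its own twin.

**Theorem 6.** *Let $A$ be invertible and let every $C^{(i)}$ have full column rank. The network is local for all $L\in\mathcal S$ if and only if $A^{(i,j)}=0$ whenever $i$ and $j$ are not twins.*

*Proof.* Under the stated condition, the network is output coupled in the groups of twins for every $L$, and so it is local.

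Conversely, Lemma 3 and (3) give $ML,\,HML\in\mathcal S$ for all $L\in\mathcal S$. Let $\mathcal A$ be the set of matrices whose $(i,j)$ block vanishes unless $\bar{\mathcal N}_j\subseteq\bar{\mathcal N}_i$. Letting $L$ range over the matrices with one nonzero block shows that $M,\,HM\in\mathcal A$.

The set $\mathcal A$ is an algebra containing $I$, so it is closed under inversion. Since $U$ is block diagonal and invertible, (2) gives

$$A=M^{-1}(HM)M^{-1}\in\mathcal A,\qquad\Sigma_-=(M^{-1}-I)U^{-1}\in\mathcal A,\qquad\Sigma^{-1}\in\mathcal A.$$

Then also $A^\top=\Sigma^{-1}A^{-1}(\Sigma_--Q)\in\mathcal A$. As both $A$ and $A^\top$ lie in $\mathcal A$, a nonzero block $A^{(i,j)}$ forces $\bar{\mathcal N}_i=\bar{\mathcal N}_j$. ∎

Under these assumptions, and on a graph without distinct twins, the model of [3] is thus the only one that is local for every protocol.

### 5.2. Locality under a given protocol

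The networks of Theorem 4 are local under some protocols only. They rely on cancellations between two paths of length two. We show that the following condition, which forbids such pairs of paths between non-adjacent nodes, leaves no alternative to Definition 1.

> **(T)** Any two distinct non-adjacent nodes have at most one common neighbor.

Condition (T) holds for trees, rings of at least five nodes, hexagonal lattices, and cliques glued at single nodes in a tree-like way.

In this subsection the network is scalar and $A$ is invertible. Rescaling each $x^{(i)}$ and $y^{(i)}$ preserves all zero patterns, so we may take $C=R=I$. Then $K=\Sigma$ is symmetric, $0<K<I$ and $M=I-K$. Put

$$V=M^{-1}=I+Q+AKA^\top,\qquad X_t=H^tK.\tag{6}$$

Multiplying the first relation in (6) on the left by $H^tM$ gives

$$X_{t+1}A^\top=X_t(I+Q)-H^tQ,\qquad t\ge0.\tag{7}$$

Let $e_j$ denote the $j$-th unit vector.

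**Lemma 7.** *If $Ke_j$ and $Ae_j$ are multiples of $e_j$, then so is $A^\top e_j$.*

*Proof.* The vector $Ve_j$ is a multiple of $e_j$. By (6), $A^\top e_j=K^{-1}A^{-1}(V-I-Q)e_j$, and each of the three factors preserves the line spanned by $e_j$. ∎

For the next two lemmas, assume that (T) holds and that

$$X_0,X_1,X_2,X_3\in\mathcal S.\tag{8}$$

Fix a node $j$. By Lemma 13, its neighbors split into cliques with no edges between them, which we call the *branches* at $j$. For a branch $\alpha$ and a vector $f$, let $[f]_\alpha$ be $f$ with all entries outside $\alpha$ set to zero. Write $q=Q_{jj}$ and

$$c_\alpha=[Ke_j]_\alpha,\qquad o_\alpha=[Ae_j]_\alpha,\qquad u_\alpha=[A^\top e_j]_\alpha.$$

These vectors hold the error correlations, the outgoing couplings and the incoming couplings of $j$ on that branch.

Let $\alpha\neq\beta$ be branches. Lemma 13, applied to $H=MA$, gives

$$H_{\alpha\beta}=-c_\alpha u_\beta^\top,\qquad[He_j]_\alpha=[Mo_\alpha]_\alpha-A_{jj}c_\alpha.\tag{9}$$

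Applied to (7) with $t=0,1$, it gives

$$[X_1e_j]_\alpha\,o_\beta^\top=0,\tag{10}$$

$$[X_2e_j]_\alpha\,o_\beta^\top=c_\alpha(Qu_\beta)^\top,\tag{11}$$

$$[X_{t+1}u_\alpha]_\alpha=(1+q)[X_te_j]_\alpha-q[H^te_j]_\alpha-A_{jj}[X_{t+1}e_j]_\alpha.\tag{12}$$

The following lemma is the central step.

**Lemma 8.** *At every node, $c_\alpha\ne0$ for at most one branch $\alpha$.*

*Proof.* Suppose that $\Gamma=\{\alpha:c_\alpha\neq0\}$ has at least two elements. Throughout, $\alpha$ and $\beta$ are arbitrary distinct elements of $\Gamma$. We will construct numbers $\eta_\alpha,\eta_\beta$ whose product is both negative and positive.

Step 1) Suppose that $[X_1e_j]_\alpha\neq0$. Then (10) gives $o_\gamma=0$ for all branches $\gamma\ne\alpha$, and (11) gives $u_\gamma=0$ for the same branches. In particular $u_\beta=0$, so (12) with $t=0$ gives $[X_1e_j]_\beta\ne0$. Repeating the argument with $\beta$ shows that all $o_\gamma$ and $u_\gamma$ vanish. Then $\{j\}$ is a component of $A$, so $Ke_j$ is a multiple of $e_j$, a contradiction.

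Hence $[X_1e_j]_\alpha=0$ for all $\alpha\in\Gamma$. Now (12) with $t=0$ gives $u_\alpha\ne0$, and then (11) gives $o_\alpha\neq0$, for all $\alpha\in\Gamma$. Since two of the $o_\alpha$ are nonzero, (10) shows that $X_1e_j$ vanishes on every branch. As $X_1$ is invertible,

$$X_1e_j=\chi e_j\quad\text{for some }\chi\neq0.\tag{13}$$

Thus $X_2e_j=\chi He_j$. By (11), there are numbers $\eta_\alpha\ne0$ such that

$$[He_j]_\alpha=\eta_\alpha c_\alpha,\qquad Qu_\alpha=\chi\eta_\beta\,o_\alpha.\tag{14}$$

The second identity shows that $\eta_\beta$ is the same for all $\beta\in\Gamma\setminus\{\alpha\}$. Call this value $\bar\eta_\alpha$.

Step 2) We show that $Ku_\alpha$ is an eigenvector of $H$. Let $p_t=X_tu_\alpha$, so that $p_{t+1}=Hp_t$.

For $t=0,1,2$, the vector $H^te_j=\chi^{-1}X_{t+1}e_j$ is supported on $\bar{\mathcal N}_j$. By (7), so is $X_{t+1}A^\top e_j$. Lemma 13-3 then shows that $p_1,p_2,p_3$ are supported on $\alpha\cup\{j\}$. By (12)–(14), both $p_1$ and $p_2$ lie in the plane spanned by $c_\alpha$ and $e_j$, and

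$$[p_1]_\alpha=(1+q)c_\alpha.\tag{15}$$

For any $f$ supported on $\alpha\cup\{j\}$, equations (9) and (14) give

$$[Hf]_\beta=\big(\eta_\beta\,e_j^\top f-u_\alpha^\top f\big)c_\beta.$$

Since $[p_2]_\beta=[p_3]_\beta=0$, both $p_1$ and $p_2$ satisfy

$$u_\alpha^\top f=\eta_\beta\,e_j^\top f.\tag{16}$$

The vector $e_j$ violates (16), so this condition cuts a line out of the plane. Hence $p_2=\lambda_\alpha p_1$ for some real $\lambda_\alpha$. As $H$ is invertible and $p_1\ne0$, we get $\lambda_\alpha\ne0$ and $p_1=\lambda_\alpha p_0$.

The $j$-th entry of $p_0=Ku_\alpha$ is $\kappa_\alpha=c_\alpha^\top u_\alpha$. By (15),

$$p_0=\frac{1+q}{\lambda_\alpha}c_\alpha+\kappa_\alpha e_j.$$

Since $p_0$ also satisfies (16),

$$0<u_\alpha^\top Ku_\alpha=\frac{1+q}{\lambda_\alpha}\kappa_\alpha=\eta_\beta\kappa_\alpha.$$

We conclude that

$$Ku_\alpha=\bar\eta_\alpha c_\alpha+\kappa_\alpha e_j,\qquad HKu_\alpha=\lambda_\alpha Ku_\alpha,\qquad\kappa_\alpha/\lambda_\alpha>0.\tag{17}$$

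Step 3) We use $K>0$ to get the first sign. Let $f=e_j-\sum_{\gamma\in\Gamma}u_\gamma/\bar\eta_\gamma$. By (17), $Kf=\sigma e_j$ for some $\sigma$, and $\sigma=f^\top Kf>0$. Therefore $\sigma He_j=X_1f$. On the branch $\alpha$, by (13)–(15), this reads

$$\sigma\eta_\alpha c_\alpha=-\frac{1+q}{\eta_\beta}c_\alpha.$$

Hence $\eta_\alpha\eta_\beta<0$.

Step 4) We use $M>0$ and $Q>0$ to get the opposite sign. Since $MAe_j=He_j$ is supported on $\bar{\mathcal N}_j$, Lemma 13-3 shows that $Mo_\gamma$ is supported on $\gamma\cup\{j\}$. For $\gamma\in\Gamma$, let $\mu_\gamma=\eta_\gamma+A_{jj}$. By (9) and (14),

$$Mo_\gamma=\mu_\gamma c_\gamma-(c_\gamma^\top o_\gamma)e_j.\tag{18}$$

In particular $\mu_\gamma\,c_\gamma^\top o_\gamma=o_\gamma^\top Mo_\gamma>0$, so both factors are nonzero.

Let $f'=e_j+\sum_{\gamma\in\Gamma}o_\gamma/\mu_\gamma$. By (18), $Mf'=\tau e_j$, with $\tau=f'^\top Mf'>0$. Thus $Ve_j=f'/\tau$. Multiplying (18), for $\gamma=\beta$, by $u_\alpha^\top V$ gives

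$$\mu_\beta\,u_\alpha^\top Vc_\beta=\frac{(c_\beta^\top o_\beta)(u_\alpha^\top o_\alpha)}{\tau\mu_\alpha}.\tag{19}$$

On the other hand, $A=VH$ and $VK=V-I$, so (17) gives $AKu_\alpha=\lambda_\alpha(V-I)u_\alpha$. Multiply this by $c_\beta^\top$. Since there are no edges between $\alpha$ and $\beta$, we obtain

$$\kappa_\alpha\,c_\beta^\top o_\beta=\lambda_\alpha\,c_\beta^\top Vu_\alpha.\tag{20}$$

Combining (19), (20) and the second identity in (14),

$$\chi\,\eta_\beta\,\mu_\alpha\mu_\beta=\frac{\lambda_\alpha}{\kappa_\alpha}\cdot\frac{u_\alpha^\top Qu_\alpha}{\tau}>0.$$

Exchanging $\alpha$ and $\beta$ gives $\chi\eta_\alpha\mu_\alpha\mu_\beta>0$. Hence $\eta_\alpha\eta_\beta>0$, which contradicts Step 3. ∎

**Lemma 9.** *Every component of $A$ is a clique.*

*Proof.* Step 1) We show that $H\in\mathcal S$. By Lemmas 8 and 13-4, the components of $K$ are cliques, so $K^{-1}\in\mathcal S$. At any node $j$, the identity $H=X_1K^{-1}$ and (9) give

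$$-c_\alpha u_\beta^\top=[X_1e_j]_\alpha\,[K^{-1}e_j]_\beta^\top,\qquad\alpha\neq\beta.$$

If $c_\alpha\ne0$, the component of $K$ containing $j$ lies in $\alpha\cup\{j\}$, so the right side is zero. Thus $c_\alpha u_\beta^\top=0$ in all cases. By Lemma 13-1, $H=MA\in\mathcal S$.

By Lemma 13-4, it remains to show that, at each node $j$, the vectors $o_\gamma$ and $u_\gamma$ vanish on all branches but at most one.

Step 2) Suppose that $c_\alpha\ne0$ for some $\alpha$, and let $\beta\neq\alpha$. Step 1 gives $u_\beta=0$. Since $HK\in\mathcal S$, we have $[He_j]_\beta\,c_\alpha^\top=0$, so $[He_j]_\beta=0$. As $c_\beta=0$, equation (9) gives $[Mo_\beta]_\beta=0$. Since $M>0$, we get $o_\beta=0$.

Step 3) Suppose that all $c_\gamma$ vanish, so $Ke_j=K_{jj}e_j$. By (9),

$$[X_1e_j]_\gamma=K_{jj}[He_j]_\gamma=K_{jj}[Mo_\gamma]_\gamma,$$

and this is nonzero exactly when $o_\gamma\neq0$. By (10), at most one $o_\gamma$ is nonzero. If none is, all $u_\gamma$ vanish by Lemma 7.

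Otherwise, let $o_\alpha\ne0$ and $\beta\ne\alpha$. Since $HX_1\in\mathcal S$ and $[He_j]_\alpha\ne0$, we have $[X_1^\top e_j]_\beta=0$. But $X_1^\top e_j=M_{jj}KA^\top e_j$, so Lemma 13-2 gives $[Ku_\beta]_\beta=0$. Since $K>0$, we get $u_\beta=0$. ∎

We can now state the main result. By the network *with gain* $g\in\mathbb R$ we mean (1) with $gL$ in place of $L$. Networks without a protocol are included by taking $L=0$.

**Theorem 10.**

1. *Let the graph satisfy (T), and consider a scalar network with invertible $A$. If it is output coupled in groups, it is local for every gain. Otherwise, for every gain except at most one, some node has excess error bounded away from zero, for all large $k$, under every distributed estimator. This remains true if that node is also given $Y_{k-4}$.*
2. *If the graph violates (T), it carries a scalar network with invertible $A$ that is local for every gain and is not output coupled in groups.*

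*Proof.* Step 1) The first claim of part 1 was noted after Lemma 3. For the others, by Lemma 3, it suffices to prove the following: if $G_0,\dots,G_3\in\mathcal S$ for two distinct gains, then the network is output coupled in groups.

By (3), each $G_t$ is affine in the gain. Hence (8) holds and $ML,\,HML\in\mathcal S$. By Lemma 9, the components of $A$ are cliques. Take them as the groups.

Step 2) It remains to check the condition on $L$. Suppose that $i$ and $j$ lie in a group $\mathcal B$, that $L_{jl}\neq0$, and that $l\notin\bar{\mathcal N}_i$. Then $i\ne j$, and $j$ is a common neighbor of $i$ and $l$. By (T), $\mathcal B\cap\bar{\mathcal N}_l=\{j\}$.

The restriction of $Le_l$ to $\mathcal B$ is thus a nonzero multiple of $e_j$. The matrices $M$ and $H$ are block diagonal with respect to the groups, and $MLe_l$ and $HMLe_l$ are supported on $\bar{\mathcal N}_l$. It follows that $Me_j$ and $He_j$ are multiples of $e_j$. So are $Ke_j$ and $Ae_j=VHe_j$. By Lemma 7, $\{j\}$ is a component of $A$, which contradicts $i\ne j$.

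Step 3) If (T) fails, two non-adjacent nodes lie on a cycle of length four. On this cycle, take $A=\frac54I+\frac14W$ with $W=B_2/\sqrt2$. Let all other nodes be uncoupled, with $A_{ii}=1$, and take $C=Q=R=I$ and $L=0$. The eigenvalues of $A$ are $1$ and $3/2$. The network is local by Theorem 4, applied to the cycle. The cycle is a component of $A$ and is not a clique, so Definition 1 fails. ∎

For example, on a tree, a scalar network with invertible $A$ can be local for two gains only if each state is coupled to at most one other state.

### 5.3. The case when the coupling is symmetric

On graphs that violate (T), one may ask whether Theorem 4 exhausts the possibilities. It does in the following setting.

**Theorem 11.** *Consider a scalar network on a triangle-free graph, with $N\geq2$, $C=R=I$, $Q=qI$ and $L=0$. Let $A$ be symmetric, with a single component. Suppose that no two distinct eigenvalues of $A$ have product $1+q$, as is the case when $\rho(A)\le1$. Then the network is local if and only if $A=a_0I+a_1W$ for some real $a_0,a_1$ and some $W$ satisfying (4).*

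*Proof.* Sufficiency follows from Theorem 4. For necessity, write $A=\sum_\lambda\lambda\Pi_\lambda$ in terms of its spectral projections.

Step 1) On the range of $\Pi_\lambda$, the matrices $V$, $K$ and $H$ act as scalars $\nu>1$, $1-1/\nu>0$ and $h=\lambda/\nu$. By (6), $\nu=1+q+\lambda^2(1-1/\nu)$. Hence $h=0$ only for $\lambda=0$, and otherwise

$$h+\frac1h=\lambda+\frac{1+q}{\lambda}.$$

By assumption, distinct eigenvalues therefore give distinct values of $h$. Each $\Pi_\lambda$ is then a linear combination of the matrices $H^tK$, and Lemma 3 gives $\Pi_\lambda\in\mathcal S$.

Step 2) Let $A_{ij}\ne0$ with $i\ne j$. Since $\Pi_\lambda=\Pi_\lambda^2$ and there are no triangles,

$$(\Pi_\lambda)_{ij}=\big((\Pi_\lambda)_{ii}+(\Pi_\lambda)_{jj}\big)(\Pi_\lambda)_{ij}.$$

The entries $(\Pi_\lambda)_{ij}$ sum to zero and do not all vanish, so at least two are nonzero. For each such $\lambda$, the entries $(\Pi_\lambda)_{ii}$ and $(\Pi_\lambda)_{jj}$ are positive and sum to one. Over all $\lambda$, these nonnegative entries sum to two.

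Hence $\{\lambda:(\Pi_\lambda)_{ii}>0\}$ has exactly two elements, and it is the same set for $i$ and $j$. By connectivity it is the same for all nodes, so $A$ has exactly two eigenvalues. Take $W$ to be the difference of the two projections. ∎

## 6. Examples

All values in this section are exact.

*A first-order optimal filter.* Take any $W$ from Corollary 5, and let

$$A=\tfrac54I+\tfrac14W,\qquad L=0,\qquad C=R=I,\qquad Q=\tfrac12I.$$

The eigenvalues $3/2$ and $1$ of $A$ give $\nu=3$ and $\nu=2$. Hence $H=\frac12I$ and $K=\frac7{12}I+\frac1{12}W$. The steady-state centralized filter of this unstable, connected network is

$$\hat x_{k|k}^{(i)}=\tfrac12\hat x_{k-1|k-1}^{(i)}+\tfrac7{12}y_k^{(i)}+\tfrac1{12}\sum_{j\in\mathcal N_i}W_{ij}y_k^{(j)}.$$

On the square, $W=B_2/\sqrt2$ has one negative edge. Reversing its sign gives $A$ the eigenvalues $\frac54$ and $\frac54\pm\frac{\sqrt2}4$. By Theorem 11, the network is then no longer local.

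The remaining examples show that the hypotheses of Theorem 10-1 cannot be dropped. In each of them $C=Q=R=I$, the graph satisfies (T), and the network is not output coupled in groups.

*Singular state matrix.* On the path $1$–$2$–$3$, let $A_{21}=A_{23}=1$ be the only nonzero entries of $A$. Then $K$ and $M$ are diagonal and $H^2=0$. Since node 2 receives all measurements, (3) shows that the network is local for every $L\in\mathcal S$. So invertibility is also needed in Theorem 6.

*The exceptional gain.* On a ring of at least five nodes, let $A$ be the cyclic shift. Then $K$ is a multiple of $I$, and $L=-AK$ lies in $\mathcal S$. With gain one, $G_t=H^{t-1}M(AK+L)=0$ for all $t\ge1$, so the network is local. By Theorem 10, it is local for no other gain.

*Vector subsystems.* On the path $1$–$2$–$3$, give node 2 two separately measured states. Couple the first only with node 1 and the second only with node 3, keeping $A$ invertible, and take $L=0$. The network splits into two independent pairs and is local.

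## 7. Conclusion

We studied when the measurements of neighboring nodes suffice to attain the accuracy of the centralized Kalman filter. Output coupling is not the only mechanism: coupling through a symmetric matrix with two eigenvalues also works, even on graphs of bounded degree and unbounded diameter. For an invertible state matrix and output matrices of full column rank, such examples disappear when optimality is required under every protocol. For scalar subsystems with an invertible state matrix and a given protocol with adjustable gain, alternatives to output coupling in groups exist exactly when two non-adjacent nodes have two common neighbors. We have not classified vector subsystems under a given protocol, or schemes that relay information with a delay of fewer than four samples.

## Appendix A. Some lemmas

The first lemma is standard. We include its short proof.

**Lemma 12.** *For every $P'>0$ and $\varrho\in(\rho(H),1)$, the Kalman filter initialized with $P'$ in place of $P$ has excess error $O(\varrho^{2k})$.*

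*Proof.* Mark the quantities computed from $P'$ with a prime. Let $E_k$ be the true error covariance of that filter, and let $\Psi_k=M_kAM_{k-1}A\cdots AM_0$.

The matrices $E_k$ and $\Sigma'_{k|k}$ obey the same Lyapunov recursion. Also,

$$\Sigma_{k|k}-\Sigma'_{k|k}=M_k\big(\Sigma_{k|k-1}-\Sigma'_{k|k-1}\big)M_k'^\top.$$

Hence

$$E_k-\Sigma'_{k|k}=\Psi'_k(P-P')\Psi_k'^\top,\qquad\Sigma_{k|k}-\Sigma'_{k|k}=\Psi_k(P-P')\Psi_k'^\top.$$

Since $M_kA$ and $M'_kA$ tend to $H$, both $\Psi_k$ and $\Psi_k'$ are $O(\varrho^k)$. The total excess error is $\operatorname{tr}(E_k-\Sigma_{k|k})$, and the claim follows. ∎

**Lemma 13.** *Assume (T). The neighbors of each node $j$ split into cliques, called branches, with no edges between them. For $N\times N$ matrices $X,Y\in\mathcal S$ and distinct branches $\alpha,\beta$ at $j$, the following hold.*

1. *The $(\alpha,\beta)$ block of $XY$, padded with zeros, is $[Xe_j]_\alpha[Y^\top e_j]_\beta^\top$. Moreover, $XY\in\mathcal S$ if and only if these blocks vanish for all $j,\alpha,\beta$.*
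2. $[XYe_j]_\alpha=\big[X[Ye_j]_\alpha\big]_\alpha+Y_{jj}[Xe_j]_\alpha$.
3. *If $XYe_j$ is supported on $\bar{\mathcal N}_j$, then $X[Ye_j]_\alpha$ is supported on $\alpha\cup\{j\}$.*
4. *Suppose that, at every node $j$, the nonzero off-diagonal entries of row $j$ and column $j$ of $X$ all lie in one branch. Then the components of $X$ are cliques.*

*Proof.* Let $i,p,l$ be distinct neighbors of $j$, with $p$ adjacent to both $i$ and $l$. Then $i$ and $l$ have the two common neighbors $j$ and $p$, so they are adjacent. This gives the partition into branches.

Nodes $i\in\alpha$ and $l\in\beta$ have $j$ as their only common neighbor, so $(XY)_{il}=X_{ij}Y_{jl}$. Entries of $XY$ between nodes at distance greater than two vanish. This proves item 1. Item 2 holds because there are no edges between branches.

For item 3, the vector $X[Ye_j]_\alpha$ vanishes on the other branches. A node $i\notin\bar{\mathcal N}_j$ has at most one neighbor in $\mathcal N_j$. Hence entry $i$ of $X[Ye_j]_\alpha$ is either zero or equal to $(XY)_{ij}$, which is zero by assumption.

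For item 4, each edge $ij$ lies in exactly one maximal clique, formed by $j$ and the branch at $j$ that contains $i$. By assumption, any two edges of $X$ that share a node lie in the same maximal clique. So do all edges of a component. ∎
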